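\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\hypo}{\mathcal{H}}
\newcommand{\groups}{\mathcal{G}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lmax}{L^{\max}}

\title{Agnostic Multi-Group Active Learning Without Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-group active learning, one seeks a classifier whose worst error over $G$ distributions is within $\epsilon$ of the optimum $\nu$, using few labels. Rittler and Chaudhuri showed that $\tilde O\big((\nu^2/\epsilon^2+1)\,Gd\,\theta_{\groups}^2\log^2(1/\epsilon)+G\log(1/\epsilon)/\epsilon^2\big)$ labels suffice, where $d$ is the VC-dimension and $\theta_{\groups}$ is the largest disagreement coefficient of a group. Their proof tracks a shrinking set of surviving hypotheses. We give a simpler proof, in the same model and with a slightly smaller bound, using a learner that remembers only one classifier. The measured errors of that classifier tell the learner both how to compare the groups and how far away the optimum can be. As a result, a single step turns \emph{any} classifier into a near-optimal one, and iteration serves only to lower the cost. The proof consists of one lemma and a geometric sum, and its only outside ingredient is the classical VC inequality.
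\end{abstract}

\section{Introduction}

A classifier with small average error can be poor on a subpopulation. One remedy is to model each subpopulation, or ``group'', by its own distribution, and to minimize the largest of the group errors. When labels are expensive and unlabeled examples are not, it is natural to ask how many labels this takes.

The main theorem of Rittler and Chaudhuri \cite[Theorem 1]{rc} answers this question in the agnostic setting. It provides a proper learner, given neither $\nu$ nor $\theta_{\groups}$, that with probability $1-\delta$ finds an $\epsilon$-optimal hypothesis using
\begin{equation}\label{eq:rc}
\tilde O\left(G\,\theta_{\groups}^2\Big(\frac{\nu^2}{\epsilon^2}+1\Big)\big(d\log(1/\epsilon)+\log(1/\delta)\big)\log(1/\epsilon)+\frac{G\log(1/\delta)\log(1/\epsilon)}{\epsilon^2}\right)
\end{equation}
labels, where $\tilde O$ suppresses factors of $\log G$ and $\log\log(1/\epsilon)$. Their learner permanently discards hypotheses in each round. The analysis must therefore show that an optimal hypothesis survives every round, that all survivors are nearly optimal, and that the survivors consequently fit in a small ball.

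We observe that this bookkeeping can be dropped. To compare groups, the learner already has to measure the absolute errors of some reference classifier $f$. That measurement also locates the optimum: on every group, an optimal hypothesis differs from $f$ with probability at most twice the worst-group error of $f$. So the learner can write down a ball around $f$ that contains the optimum, and minimize estimated error over that ball. This succeeds for every $f$, and it is cheap when $f$ is good.

We prove \eqref{eq:rc} by repeating this step while halving the target accuracy. Changing the learner is the source of the simplification; we do not reanalyze the algorithm of \cite{rc}. The model, the learner's inputs and the accuracy guarantee are unchanged.

\section{Related Work}

\subsection{Multi-Group Learning}

Learning from several distributions with on-demand sampling goes back to Blum et al.\ \cite{blum}. Near-optimal agnostic sample complexities are known for finite classes \cite{hjz} and for VC classes \cite{zzcdl,peng}. The active problem was formulated in \cite{rc}. From that paper we keep the halving schedule, and the insight that the part of the error shared by all candidates can be estimated from one representative, at a cost independent of $d$.

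Zhang and Zhou \cite{zz} improved the polynomial dependence on the parameters, obtaining
\[
\tilde O\big(\theta_{\groups}(d+G)(\log(1/\epsilon)+\nu^2/\epsilon^2)+G\nu/\epsilon^2\big)
\]
up to logarithmic factors. We do not recover this stronger bound. Their proof treats two regimes separately. For $\epsilon\ge100\nu$, they repeatedly call the passive learner of \cite{blum} and intersect a version space with a ball of prescribed radius about its output. For $\epsilon<100\nu$, they use a two-stage algorithm built on a strengthening of \cite{zzcdl}.

\subsection{Active Learning}

Agnostic elimination algorithms originate with \cite{bbl}, and the disagreement coefficient with \cite{hanneke}. Searching near the current classifier is familiar from margin-based methods \cite{bbz}, and \cite{bhlz} avoids version spaces through importance weighting.

The closest precedent for our method is the single-distribution work of Ailon, Begleiter and Ezra \cite{abe}. They estimate error differences relative to a ``pivot'', replace the pivot by the minimizer, and repeat; their analysis bounds the pivot's distance to the optimum by the triangle inequality. We borrow all of these ideas. Their estimator is accurate at every distance from the pivot. To achieve this, they sample logarithmically many nested shells, apply a relative-error concentration theorem, and use sample sizes that depend on the disagreement coefficient. Our addition is to measure the pivot's errors and use them twice. This accommodates the multi-group objective, and it lets one ball and an ordinary additive bound suffice.

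\section{Preliminaries}

\subsection{Learning Problem}

Let $\groups=\{D_g\}_{g=1}^G$ be distributions on $\mathcal X\times\{-1,1\}$, and let $\hypo$ be a class of VC-dimension $d<\infty$. Write $L_D(h):=\Prob_D(h(x)\ne y)$ for a distribution $D$, and $L_S(h)$ for the fraction of a labeled sample $S$ on which $h$ errs. Set
\[
L_g(h):=L_{D_g}(h),\qquad \Lmax(h):=\max_{g\in[G]}L_g(h),\qquad \nu:=\inf_{h\in\hypo}\Lmax(h).
\]
Following \cite{rc}, we let $h^*\in\hypo$ attain $\nu$. The learner must output $\hat h\in\hypo$ with $\Lmax(\hat h)\le\nu+\epsilon$. Any hypothesis will do when $\epsilon\ge1$, so we take $\epsilon,\delta\in(0,1)$. The usual measurability conventions are in force.

\subsection{Active Learning Model}

The model is that of \cite{rc}. For a set $R$ of positive mass, the oracle $U_g(R)$ draws an unlabeled point from $D_g$ conditioned on $x\in R$. The oracle $O_g(x)$ draws a label from the conditional law of $y$ given $x$ under $D_g$. Calls use independent randomness, and only calls to the $O_g$ are counted. As in \cite[Section 5.1]{rc}, the learner has access to the marginals of the $D_g$ on $\mathcal X$.

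\section{Challenges in Multi-Group Active Learning}

\subsection{Background on Disagreement}

Let $\rho_g(h,h'):=\Prob_{D_g}(h(x)\ne h'(x))$ and $B_g(f,r):=\{h\in\hypo:\rho_g(f,h)\le r\}$. For $V\subseteq\hypo$, let $\Delta(V)$ be the set of points where some two members of $V$ differ. The disagreement coefficient used in \cite{rc} is
\begin{equation}\label{eq:theta}
\theta_{\groups}:=\max_{g\in[G]}\ \sup_{f\in\hypo}\ \sup_{r\ge2\nu+\epsilon}\frac{\Prob_{D_g}\big(x\in\Delta(B_g(f,r))\big)}{r}.
\end{equation}
Error differences between members of a ball depend only on its disagreement region, so they are cheap to estimate when that region is small.

\subsection{Two Obstacles: One Measurement}

The first obstacle, identified in \cite{rc}, is that error differences do not determine which classifier has the smaller worst-group error.

\begin{example}
Suppose that replacing $f$ by $h$ changes the errors on two groups by $(-0.1,+0.1)$. This helps if $f$ has errors $(0.3,0.1)$, and hurts if $f$ has errors $(0.2,0.2)$.
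\end{example}

The second obstacle is that the learner, not knowing $\nu$, must find a small ball containing $h^*$.

Estimating the $G$ numbers $L_g(f)$ removes both. It converts differences from $f$ into absolute errors. It also supplies a radius: wherever $f$ and $h^*$ differ, one of them errs, so for every $f\in\hypo$ and every $g$,
\begin{equation}\label{eq:triangle}
\rho_g(f,h^*)\le L_g(f)+L_g(h^*)\le2\Lmax(f).
\end{equation}

\section{General Agnostic Multi-Group Learning}

\subsection{An Algorithm Without Elimination}

Put $I:=\lceil\log_2(1/\epsilon)\rceil$ and $\beta:=\delta/(2GI)$, and let
\begin{equation}\label{eq:N}
N_k(\gamma):=\frac{64}{\gamma^2}\Big(k\ln\big(2+1/\gamma\big)+\ln(1/\beta)\Big).
\end{equation}
This is the classical sample size for estimating all errors in a class of VC-dimension $k$ to within $\gamma$, with failure probability $\beta$. A single classifier corresponds to $k=0$.

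Algorithm~\ref{alg} repeats one step. Given $f$, it forms an estimate $a_g$ of each $L_g(f)$ and reads off a radius $r$. It then labels a sample $T_g$ from the disagreement region of $B_g(f,r)$, whose mass is $p_g$, and minimizes
\begin{equation}\label{eq:est}
\hat L(h):=\max_{g\in[G]}\Big[a_g+p_g\big(L_{T_g}(h)-L_{T_g}(f)\big)\Big]
\end{equation}
over $V=\bigcap_gB_g(f,r)$. If $p_g=0$, then $T_g$ is empty and every product with $p_g$ is read as $0$. A minimizer exists because $f\in V$ and $\hat L$ takes finitely many values.

\begin{algorithm}[ht]
\caption{Agnostic Learning by Repeated Improvement}\label{alg}
\begin{algorithmic}[1]
\Procedure{\texttt{improve}}{$f,\alpha$}
  \State $\gamma\gets\alpha/6$
  \For{$g\in[G]$}
    \State $a_g\gets$ empirical error of $f$ on $\lceil N_0(\gamma)\rceil$ draws from $U_g(\mathcal X)$, labeled by $O_g$
  \EndFor
  \State $r\gets2\max_ga_g+2\alpha$
  \For{$g\in[G]$}
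    \State $R_g\gets\Delta(B_g(f,r))$, \quad $p_g\gets\Prob_{D_g}(x\in R_g)$
    \State $T_g\gets\lceil p_g^2N_d(\gamma)\rceil$ draws from $U_g(R_g)$, labeled by $O_g$
  \EndFor
  \State \textbf{return} a minimizer of \eqref{eq:est} over $V=\bigcap_gB_g(f,r)$
\EndProcedure
\Statex
\State $f_0\gets$ any member of $\hypo$
\For{$i=1,\dots,I$}
  \State $f_i\gets\texttt{improve}(f_{i-1},\,2^{I-i}\epsilon)$
\EndFor
\State \textbf{return} $\hat h=f_I$
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}

With high probability, $\texttt{improve}(f,\alpha)$ returns an $\alpha$-optimal hypothesis whatever $f$ is. The quality of $f$ enters only the label count, through the ratio $\Lmax(f)/\alpha$. Halving $\alpha$ in each round keeps this ratio at most $\nu/\alpha+2$, which gives the following theorem. The Appendix contains the full proof.

\begin{theorem}\label{thm}
Let $\epsilon,\delta\in(0,1)$, let $\groups$ be any collection of $G$ distributions, and let $\hypo$ have VC-dimension $d<\infty$. Write $I=\lceil\log_2(1/\epsilon)\rceil$ and $\lambda=\ln(2GI/\delta)$. With probability at least $1-\delta$, Algorithm~\ref{alg} returns $\hat h\in\hypo$ with
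\[
\Lmax(\hat h)\le\Lmax(h^*)+\epsilon,
\]
and the number of labels it requests is
\begin{equation}\label{eq:ours}
O\left(G\,\theta_{\groups}^2\Big(\frac{\nu^2}{\epsilon^2}+I\Big)(dI+\lambda)+\frac{G\lambda}{\epsilon^2}\right),
\end{equation}
where the implied constant is universal.
\end{theorem}

This implies \eqref{eq:rc}, because $\nu^2/\epsilon^2+I\le(\nu^2/\epsilon^2+1)I$ and $\lambda=\ln(2/\delta)+\ln G+\ln I$. Both terms containing $1/\epsilon^2$ are in fact smaller by a factor $\log(1/\epsilon)$. That saving comes only from summing a geometric series, and is not special to our learner.

\subsection{Comparison to Earlier Proofs}

We use the same kind of concentration bound as \cite{rc}, and their Lemmas 1 and 2 on the accuracy of the loss estimates have a short counterpart here. The structural difference lies in the rest of the argument, as Table~\ref{tab} shows. There is no elimination threshold to balance, and no set of hypotheses whose properties must be carried from round to round. The accuracy of the output follows from the last call alone, even if all earlier calls failed.

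Compared with \cite{zz}, we need no case distinction between $\epsilon$ and $\nu$, no version space, and no theorem about passive multi-distribution learning.

\begin{table}[ht]
\caption{What each proof of \eqref{eq:rc} needs beyond concentration.}\label{tab}
\centering\small
\begin{tabular}{lll}
\toprule
 & Rittler and Chaudhuri \cite{rc} & This paper\\
\midrule
Kept between rounds & a set of survivors & one classifier\\
$h^*$ is a candidate & induction over rounds (their Lemma 3) & inequality \eqref{eq:triangle}\\
All candidates are near-optimal & their Lemma 4, using Lemma 3 & not needed\\
Candidates lie in a ball & deduced from their Lemma 4 & true by definition\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The multi-group objective forces an active learner to estimate absolute errors. Once this has been done for one classifier, the triangle inequality says where to look for the optimum, and elimination becomes unnecessary. It would be interesting to find an equally direct argument for the additive dependence on $d$ and $G$ obtained in \cite{zz}.

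\begin{thebibliography}{99}

\bibitem{rc} N. Rittler and K. Chaudhuri. Agnostic multi-group active learning. In \emph{NeurIPS}, 2023. arXiv:2306.01922.

\bibitem{blum} A. Blum, N. Haghtalab, A. D. Procaccia, and M. Qiao. Collaborative PAC learning. In \emph{NeurIPS}, 2017.

\bibitem{hjz} N. Haghtalab, M. I. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. In \emph{NeurIPS}, 2022.

\bibitem{zzcdl} Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee. Optimal multi-distribution learning. In \emph{COLT}, 2024. arXiv:2312.05134.

\bibitem{peng} B. Peng. The sample complexity of multi-distribution learning. In \emph{COLT}, 2024.

\bibitem{zz} C. Zhang and Y. Zhou. Towards fundamental limits for active multi-distribution learning. In \emph{COLT}, 2025. arXiv:2506.17607.

\bibitem{bbl} M.-F. Balcan, A. Beygelzimer, and J. Langford. Agnostic active learning. In \emph{ICML}, 2006.

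\bibitem{hanneke} S. Hanneke. A bound on the label complexity of agnostic active learning. In \emph{ICML}, 2007.

\bibitem{bbz} M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. In \emph{COLT}, 2007.

\bibitem{bhlz} A. Beygelzimer, D. Hsu, J. Langford, and T. Zhang. Agnostic active learning without constraints. In \emph{NeurIPS}, 2010. arXiv:1006.2588.

\bibitem{abe} N. Ailon, R. Begleiter, and E. Ezra. Active learning using smooth relative regret approximations with applications. In \emph{COLT}, 2012. arXiv:1110.2136.

\bibitem{vc} V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16(2):264--280, 1971.

\bibitem{ab} M. Anthony and P. L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\end{thebibliography}

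\section{Appendix}

\subsection{Guarantees for the Algorithm Without Elimination}

We first state the one outside result that the proof uses.

\begin{fact}[VC inequality \cite{vc,ab}]\label{fact}
Let $\mathcal F$ be a class of VC-dimension at most $k\ge0$, let $\gamma>0$ and $\beta\in(0,1/2]$, and define $N_k(\gamma)$ by \eqref{eq:N}. If $S$ consists of $n\ge N_k(\gamma)$ i.i.d.\ draws from a distribution $D$, then with probability at least $1-\beta$, every $h\in\mathcal F$ has $|L_S(h)-L_D(h)|\le\gamma$.\footnote{The value $64$ plays no role, but here is a check. The case $\gamma\ge1$ is trivial. Otherwise, \cite[Theorem 4.3]{ab} and Sauer's lemma bound the failure probability by $4(2en/k)^ke^{-n\gamma^2/8}$, where the middle factor is $1$ if $k=0$. Since $ex\le e^x$, this is at most $4(32/\gamma^2)^ke^{-n\gamma^2/16}$. Since $32/\gamma^2\le(2+1/\gamma)^4$, that is at most $4\beta^4\le\beta$.}
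\end{fact}

The next lemma analyzes a single call, with no assumption on the quality of its input.

\begin{lemma}\label{lem}
Fix any $f\in\hypo$ and $\alpha\ge\epsilon$. With probability at least $1-2G\beta$, the call $\texttt{\upshape improve}(f,\alpha)$ returns $f'\in\hypo$ with $\Lmax(f')\le\nu+\alpha$, and requests at most
\[
\big\lceil N_0(\alpha/6)\big\rceil+\Big\lceil\theta_{\groups}^2\big(2\Lmax(f)+3\alpha\big)^2N_d(\alpha/6)\Big\rceil
\]
labels from each group.
\end{lemma}

\begin{proof}
\emph{Concentration.} Recall that $\gamma=\alpha/6$. When $p_g>0$, let $Q_g$ be $D_g$ conditioned on $x\in R_g$. Given $a_1,\dots,a_G$, the region $R_g$ is fixed, and $T_g$ is an i.i.d.\ sample from $Q_g$ of size at least $p_g^2N_d(\gamma)\ge N_d(\gamma/p_g)$. For each group, apply Fact~\ref{fact} to $\{f\}$ under $D_g$, and then conditionally to $\hypo$ under $Q_g$. With probability at least $1-2G\beta$, for all $g\in[G]$ and $h\in\hypo$,
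\begin{equation}\label{eq:good}
|a_g-L_g(f)|\le\gamma\qquad\text{and}\qquad p_g\,|L_{T_g}(h)-L_{Q_g}(h)|\le\gamma.
\end{equation}
Assume this event. By its first inequality, the radius $r=2\max_ga_g+2\alpha$ satisfies
\begin{equation}\label{eq:radius}
2\Lmax(f)+\alpha\ \le\ r\ \le\ 2\Lmax(f)+3\alpha.
\end{equation}

\emph{Accuracy.} Every $h\in V$ agrees with $f$ outside $R_g$, since both lie in $B_g(f,r)$. Hence
\[
L_g(h)=L_g(f)+p_g\big(L_{Q_g}(h)-L_{Q_g}(f)\big).
\]
By \eqref{eq:good}, each of these three terms is within $\gamma$ of its counterpart in \eqref{eq:est}. Taking maxima over $g$ gives $|\hat L(h)-\Lmax(h)|\le3\gamma=\alpha/2$ for all $h\in V$. By \eqref{eq:triangle} and \eqref{eq:radius} we have $h^*\in V$, so
\[
\Lmax(f')\le\hat L(f')+\alpha/2\le\hat L(h^*)+\alpha/2\le\nu+\alpha.
\]

\emph{Cost.} Group $g$ supplies $\lceil N_0(\gamma)\rceil+\lceil p_g^2N_d(\gamma)\rceil$ labels. By \eqref{eq:radius} we have $r\ge2\nu+\epsilon$, so the definition \eqref{eq:theta} gives $p_g\le\theta_{\groups}\,r\le\theta_{\groups}(2\Lmax(f)+3\alpha)$.
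\end{proof}

It remains to add up the costs of the calls.

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $\epsilon_i:=2^{I-i}\epsilon$, so that $\epsilon_0\ge1>\epsilon_1$ and $\epsilon_I=\epsilon$. Each call uses fresh samples, so Lemma~\ref{lem} applies to it conditionally on the earlier calls. Its conclusion therefore holds for all $I$ calls with probability at least $1-2GI\beta=1-\delta$.

On this event, $\Lmax(f_i)\le\nu+\epsilon_i$ for $i=1,\dots,I$, and the same holds trivially for $i=0$. The case $i=I$ is the accuracy claim.

For the cost of call $i$, note that $2\Lmax(f_{i-1})+3\epsilon_i\le2\nu+7\epsilon_i$. Also $N_k(\epsilon_i/6)=O\big((kI+\lambda)/\epsilon_i^2\big)$, because $\ln(2+6/\epsilon_i)\le3I$ and $\ln(1/\beta)=\lambda$. So call $i$ requests
\[
O\left(G\,\theta_{\groups}^2\Big(\frac{\nu^2}{\epsilon_i^2}+1\Big)(dI+\lambda)+\frac{G\lambda}{\epsilon_i^2}\right)
\]
labels, where the last term absorbs the rounding since $\lambda/\epsilon_i^2\ge\ln2$. Summing over $i=1,\dots,I$ and using $\sum_i\epsilon_i^{-2}\le\frac43\epsilon^{-2}$ gives \eqref{eq:ours}.
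\end{proof}

\end{document}
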